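# Exact Performance Limits of Window-Limited Multi-Decision Sequential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential test is window-limited if its action at time $n$ depends only on $n$ and the last $w$ observations. Tartakovsky (2024) proposed such versions of his nearly optimal multi-hypothesis tests and stated without proof that $w$ must be as large as the optimal expected sample size. We prove this for all window-limited tests, in regular models with independent or suitably decoupled observations whose information grows like $n^\kappa$, $\kappa\ge1$. When efficient block estimators exist, we also find the price of a shorter window. For all but countably many normalized window lengths above a critical one, a deterministic recursion gives the minimal moments of the sample size to first order. For two simple hypotheses on i.i.d. data with unrestricted optima $n_0<n_1$, there are two transitions. As $w$ falls below $n_1$, the minimal expected sample size under $\mathsf H_1$ jumps from $n_1$ to $n_0+n_1$. It keeps the order $n_1$ as long as $w>n_0$. Below $n_0$ it grows at least exponentially if the log-likelihood ratios have exponential moments, and we identify the exponent outside two boundary cases.

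## 1. Introduction

Let $X_1,X_2,\dots$ be observed one at a time in order to choose among the hypotheses $\mathsf H_i:\theta\in\Theta_i$, $i=0,\dots,N$. The probability of accepting $\mathsf H_i$ under $\mathsf H_j$ may not exceed $\alpha_{ji}$. For two simple hypotheses and i.i.d. data, Wald's sequential probability ratio test (SPRT) minimizes both expected sample sizes [11]. Lai [5] showed that it remains first-order optimal for a wide class of dependent data. Tartakovsky [10] extended this to several composite hypotheses with an indifference zone. Suppose that the log-likelihood ratios (LLRs), divided by $\psi(n)$, converge at a suitable rate to numbers $I(\theta,\vartheta)$. Then, as the error probabilities vanish,

$$\inf \mathsf E_\theta[T^r]\sim n_\theta^r,\qquad n_\theta=\Psi\Big(\min_i\max_{j\ne i}\frac{|\log\alpha_{ji}|}{I_j(\theta)}\Big),\tag{1.1}$$

and his mixture and adaptive tests attain this value. Here $\Psi=\psi^{-1}$, $I_j(\theta)=\inf_{\vartheta\in\Theta_j}I(\theta,\vartheta)$ and $c/0=\infty$.

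These tests use the whole sample. The second concluding remark of [10] proposes to compute them in a moving window, as is done in change detection [12, 6, 7], and states that the window must be about as long as the largest $n_\theta$. No proof is given, and shorter windows are not analyzed.

The statement is not obvious, because a test that has forgotten its old observations still knows that they did not make it stop. The sequential thresholding of Malloy and Nowak [8] uses this information. It discards the data of each stage and accepts the alternative if it survives all stages; see also Xing and Fellouris [14]. These are the closest works that we know, and they study particular tests with non-overlapping stages.

Other memory restrictions are classical. Robbins [9] studied bandit rules that remember only the last few outcomes. Cover [1] and Hellman and Cover [3] studied tests with a finite-state statistic. Xie, Moustakides and Xie [13] use a short window for estimation but carry a recursive statistic along, which the tests considered here may not do.

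In this paper we optimize over all window-limited tests. We take $\psi(n)=n^\kappa$, $\kappa\ge1$, and work under the conditions of Section 2. Section 3 proves a general lower bound, which shows that a window shorter than $n_\theta$ by a fixed fraction rules out (1.1). Section 4 constructs a test that matches the bound, above a critical window length and outside countably many exceptional lengths.

Sections 5 and 6 solve the problem of two simple hypotheses. For i.i.d. data with $n_0<n_1$ the answer is as follows, the inequalities being understood for the limiting ratios.

| Window | Minimal expected sample size under $\mathsf H_1$ |
|---|---|
| $w>n_1$ | $\sim n_1$ |
| $n_0<w<n_1$ | an explicit multiple of $n_1$, tending to $n_0+n_1$ as $w\uparrow n_1$ |
| $w<n_0$ | at least exponential in $n_1$, if the LLRs have exponential moments |

We use the change of measure of [5, 10] and Hoeffding's idea [4] of building an optimal test from divergences of empirical estimates. The new step is a splicing argument, in which the forgotten part of a sample path is replaced by another part that no valid test could have stopped.

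## 2. Problem formulation

Let $\mathsf P_\theta$, $\theta\in\Theta\subset\mathbb R^l$, be laws of the sequence $(X_n)$. The sets $\Theta_0,\dots,\Theta_N\subset\Theta$ are nonempty, disjoint and closed in $\mathbb R^l$. The rest of $\Theta$ is the indifference zone.

**Definition 2.1.** A test $(T,d)$ is *$w$-limited* if there are measurable maps $d_n$, with values in $\{0,\dots,N,*\}$ and depending only on $(X_t)_{(n-w)^+<t\le n}$, such that $T=\inf\{n:d_n\ne *\}$ and $d=d_T$.

The maps may vary arbitrarily with $n$. Fresh randomization can be included in the observations. Let $\mathbb C_w(\boldsymbol\alpha)$ be the class of $w$-limited tests with

$$\sup_{\vartheta\in\Theta_j}\mathsf P_\vartheta(T<\infty,\ d=i)\le\alpha_{ji},\qquad i\ne j.$$

We study $\mathcal R_{\theta,r}=\inf_{\mathbb C_w(\boldsymbol\alpha)}\mathsf E_\theta[T^r]$ for $r\ge1$. Throughout, $\psi(t)=t^\kappa$ with $\kappa\ge1$. Limits are taken along a sequence $L\to\infty$ with

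$$|\log\alpha_{ji}|\sim c_{ji}\psi(L),\qquad w\sim\omega L,\qquad 0<c_{ji},\omega<\infty.$$

Thus $n_\theta\sim t^\circ_\theta L$, where $\psi(t_\theta^\circ)=\min_i\max_{j\ne i}c_{ji}/I_j(\theta)$.

A *block* is a set of integers $B=(m,n]$. Put $\psi(B)=\psi(n)-\psi(m)$, and let $\mathsf P_{\theta,B}$ be the law of $X_B=(X_t)_{t\in B}$. Limits over blocks are taken as $n\to\infty$ with $m/n$ bounded away from $1$.

**C1. Decoupling.** There is a constant $C$ such that, for all $\theta$ and $0<m<n$, each of the measures $\mathsf P_{\theta,(0,n]}$ and $\mathsf P_{\theta,(0,m]}\otimes\mathsf P_{\theta,(m,n]}$ is at most $C$ times the other.

**C2. Right tail.** There are a closed set $\Xi$ with $\Theta\subset\Xi\subset\mathbb R^l$, a continuous function $I:\Xi\times\Theta\to[0,\infty)$ vanishing exactly on the diagonal, and laws $\mathsf Q_{\eta,B}$ of $X_B$, $\eta\in\Xi$, with the following properties. First, $\mathsf Q_{\theta,B}=\mathsf P_{\theta,B}$ for $\theta\in\Theta$. Second, for all $\eta\in\Xi$, $\vartheta\in\Theta$ and $\varepsilon>0$, we have $\mathsf Q_{\eta,B}\ll\mathsf P_{\vartheta,B}$ and

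$$\mathsf Q_{\eta,B}\Big\{\log\frac{d\mathsf Q_{\eta,B}}{d\mathsf P_{\vartheta,B}}>(I(\eta,\vartheta)+\varepsilon)\psi(B)\Big\}\to0.$$

Third, whenever $I(\eta_n,\vartheta_n)$ is bounded, $(\eta_n)$ is bounded if and only if $(\vartheta_n)$ is.

**C3. Efficient block estimators.** There are $\Xi$-valued estimators $\hat\eta_B(X_B)$, consistent under every $\mathsf P_\theta$, such that for each $\gamma\in(0,1)$

$$\sup_{\vartheta\in\Theta}\log\mathsf E_\vartheta\exp\{\gamma\psi(B)I(\hat\eta_B,\vartheta)\}=o(\psi(B)).$$

Under C1 and with $\Xi=\Theta$, the limit in C2 follows from the strong law for LLRs assumed in [10]. The lower bounds of Section 3 do not use C3. Section 7 verifies all the conditions for several models.

The *critical window* $\omega_*$ is the infimum of those $\omega$ for which, for all large $L$, the class $\mathbb C_{\lfloor\omega L\rfloor}(\boldsymbol\alpha)$ contains a test whose sample size is bounded by a fixed multiple of $L$.

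**Remark 2.1.** Assume C3, and let $I_*=\inf_{\eta\in\Xi}\min_{j\ne k}\max\{I_j(\eta),I_k(\eta)\}$ be positive. Take one block $B$ and accept the hypothesis that minimizes $I_i(\hat\eta_B)$. By C3, the error probabilities are at most $\exp\{-(I_*+o(1))\psi(B)\}$. Hence $\omega_*\le\max c_{ji}/I_*$ if $\kappa=1$. If $\kappa>1$, then $\omega_*=0$, because $\psi(t)-\psi(t-\omega)\to\infty$ as $t\to\infty$.

## 3. Asymptotic lower bounds for window-limited tests

### 3.1. Surviving paths

Fix $\delta>0$ and an integer $K\ge2$. We divide scaled time into blocks of length $\delta$, of which a window holds $K$. Put

$$\mu_k=\psi(k\delta)-\psi((k-1)\delta),\qquad W_m=\{k:(m-K)^+<k\le m\}.$$

A *path* is a vector $\boldsymbol\eta=(\eta_1,\dots,\eta_m)\in\Xi^m$, and $\boldsymbol\eta^k$ denotes its first $k$ coordinates. Its *cost* under $\vartheta$ is $\mathcal I_m(\boldsymbol\eta,\vartheta)=\sum_{k\le m}\mu_kI(\eta_k,\vartheta)$.

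Let $\mathcal S_0$ consist of the empty path. With $\inf\varnothing=\infty$, define recursively

$$V_{j,m}(\boldsymbol\eta)=\inf\big\{\mathcal I_m(\boldsymbol\zeta,\vartheta):\ \vartheta\in\Theta_j,\ \boldsymbol\zeta^{m-1}\in\mathcal S_{m-1},\ \zeta_k=\eta_k\text{ for }k\in W_m\big\},\tag{3.1}$$

$$\mathcal S_m=\big\{\boldsymbol\eta\in\Xi^m:\ \boldsymbol\eta^{m-1}\in\mathcal S_{m-1},\ \min_{j\ne i}[V_{j,m}(\boldsymbol\eta)-c_{ji}]\le0\text{ for every }i\big\}.$$

A pair $(\boldsymbol\zeta,\vartheta)$ that is admissible in (3.1) for some $j\ne i$ and has cost at most $c_{ji}$ is a *witness against decision $i$*. It is a history that has survived so far, shows the same window as $\boldsymbol\eta$, and is too likely under $\mathsf H_j$ for $\mathsf H_i$ to be accepted.

Finally, put

$$\nu_\theta(\delta,K)=\inf\{m:(\theta,\dots,\theta)\notin\mathcal S_m\},\qquad t_\theta(\omega)=\limsup_{K\to\infty}\frac\omega K\,\nu_\theta\Big(\frac\omega K,K\Big).\tag{3.2}$$

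For $m\le K$ nothing has been forgotten, and the constant path lies in $\mathcal S_m$ exactly when $m\delta\le t_\theta^\circ$. Hence $t_\theta(\omega)=t^\circ_\theta$ for $\omega>t^\circ_\theta$.

**Lemma 3.1.** *Assume C2.*

*(i) The sets $\mathcal S_m$ are closed, the functions $V_{j,m}$ are lower semicontinuous, and finite infima in (3.1) are attained.*

*(ii) Let $A_1,\dots,A_M\subset\Xi$ and $\mathcal A_m=A_1\times\dots\times A_m$. Suppose that for every $m\le M$, $\boldsymbol\eta\in\mathcal A_m$ and $i$, there are $j\ne i$, $\vartheta\in\Theta_j$ and $\boldsymbol\zeta\in\mathcal A_m$ such that $\boldsymbol\zeta$ equals $\boldsymbol\eta$ on $W_m$ and $\mathcal I_m(\boldsymbol\zeta,\vartheta)\le c_{ji}$. Then $\mathcal A_M\subset\mathcal S_M$.*

*Proof.* (i) Suppose that $\mathcal S_{m-1}$ is closed. Let $\boldsymbol\eta^{(n)}\to\boldsymbol\eta$, and let $(\boldsymbol\zeta^{(n)},\vartheta_n)$ be admissible for $\boldsymbol\eta^{(n)}$ with bounded costs. The last coordinates of $\boldsymbol\zeta^{(n)}$ are bounded. By C2, so are the $\vartheta_n$, and then so are the other coordinates. Any subsequential limit is admissible for $\boldsymbol\eta$, and the cost is continuous. This gives semicontinuity and attainment, and hence $\mathcal S_m$ is closed.

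(ii) If $\mathcal A_{m-1}\subset\mathcal S_{m-1}$, the given pairs are witnesses, so $\mathcal A_m\subset\mathcal S_m$. ∎

### 3.2. The general lower bound

For a block length $\ell$, let $B_k=((k-1)\ell,k\ell]$. For a $w$-limited test, let $E_{m,i}$ be the event that some $d_n$, $n\in B_m$, differs from $*$ and that the first such $d_n$ equals $i$. This event is defined whether or not the test has stopped earlier. If $w\le(K-1)\ell$, it depends only on the blocks $B_k$, $k\in W_m$. Moreover,

$$\{T\in B_m,\ d=i\}=E_{m,i}\cap\{T>(m-1)\ell\}.\tag{3.3}$$

For a path $\boldsymbol\eta$, write $\mathsf Q_{\boldsymbol\eta}=\bigotimes_k\mathsf Q_{\eta_k,B_k}$.

**Lemma 3.2.** *Assume C1 and C2. Let $\omega/(K-1)<\delta'<\delta$ and $\ell=\lfloor\delta'L\rfloor$. Then, for every $m$ and every $\boldsymbol\eta\in\mathcal S_m$,*

$$\sup_{\mathbb C_w(\boldsymbol\alpha)}\mathsf Q_{\boldsymbol\eta}(T\le m\ell)\to0.$$

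*Proof.* We use induction on $m$, the case $m=0$ being trivial. Since

$$\mathsf Q_{\boldsymbol\eta}(T\le m\ell)\le \mathsf Q_{\boldsymbol\eta}(T\le (m-1)\ell)+\sum_i\mathsf Q_{\boldsymbol\eta}(E_{m,i}),$$

it suffices to bound each term of the sum. Take a witness $(\boldsymbol\zeta,\vartheta)$ against decision $i$, with $\vartheta\in\Theta_j$. The two paths agree on $W_m$, so (3.3) gives

$$\mathsf Q_{\boldsymbol\eta}(E_{m,i})=\mathsf Q_{\boldsymbol\zeta}(E_{m,i})\le\mathsf Q_{\boldsymbol\zeta}(T\le(m-1)\ell)+\mathsf Q_{\boldsymbol\zeta}(T\in B_m,\ d=i).$$

The first term on the right tends to $0$ by induction, because $\boldsymbol\zeta^{m-1}\in\mathcal S_{m-1}$.

For the second term, note that $\psi(B_k)\sim\sigma\mu_k\psi(L)$ with $\sigma=(\delta'/\delta)^\kappa<1$. Choose $c\in(\sigma c_{ji},c_{ji})$. Changing the measure and using C1, we bound the second term by

$$C^me^{c\psi(L)}\alpha_{ji}+\mathsf Q_{\boldsymbol\zeta}\Big\{\sum_{k\le m}\log\frac{d\mathsf Q_{\zeta_k,B_k}}{d\mathsf P_{\vartheta,B_k}}>c\psi(L)\Big\}.$$

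This expression does not depend on the test. It tends to $0$ by C2, since $\sigma\mathcal I_m(\boldsymbol\zeta,\vartheta)<c<c_{ji}$. ∎

**Theorem 3.1.** *Assume C1 and C2, and let $\theta\in\Theta$ and $r\ge1$. If $(K-1)\delta>\omega$, then*

$$\liminf L^{-r}\mathcal R_{\theta,r}\ge[(\nu_\theta(\delta,K)-1)\delta]^r.\tag{3.4}$$

*Consequently, $\liminf L^{-r}\mathcal R_{\theta,r}\ge t_\theta(\omega')^r$ for every $\omega'>\omega$.*

*Proof.* Let $m<\nu_\theta(\delta,K)$. By C1 and Lemma 3.2 applied to the constant path, $\mathsf P_\theta(T\le m\ell)\to0$ uniformly over the class. So the lower limit is at least $(m\delta')^r$. Letting $\delta'\uparrow\delta$ gives (3.4). For the last assertion, take $\delta=\omega'/K$ and let $K\to\infty$. ∎

### 3.3. The full window is necessary

**Theorem 3.2.** *Assume C1 and C2, and let $r\ge1$.*

*(i) If $\theta\in\Theta$ and $\omega<t^\circ_\theta$, then $\liminf\mathcal R_{\theta,r}/n_\theta^r>1$.*

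*(ii) Let $\kappa=1$, $\theta\in\Theta_i$ and $\vartheta\in\Theta_j$, $j\ne i$. If $\omega<c_{ji}/I(\theta,\vartheta)$, then*

$$\liminf L^{-r}\mathcal R_{\theta,r}\ge\Big[\frac{c_{ji}}{I(\theta,\vartheta)}+\frac{\min_{k\ne i}c_{ik}}{I(\vartheta,\theta)}\Big]^r.$$

The second summand in (ii) does not depend on how small the shortfall of the window is.

*Proof.* In both parts, take $\omega'>\omega$ satisfying the same strict inequality as $\omega$, and put $\delta=\omega'/K$. We bound $t_\theta(\omega')$ from below by Lemma 3.1(ii), and then apply Theorem 3.1.

(i) By C2, the infima $I_j(\theta)$ are attained. So for each $i$ there are $j(i)\ne i$ and $\vartheta_i\in\Theta_{j(i)}$ with $\psi(t^\circ_\theta)I(\theta,\vartheta_i)\le c_{j(i)i}$. Let $A=\{\theta,\vartheta_0,\dots,\vartheta_N\}$ and $I^*=\max_{A\times A}I$. Since $\omega'<t^\circ_\theta$, there is $\varepsilon>0$ such that

$$\psi(\varepsilon)I^*+\psi(\omega'+\varepsilon)I(\theta,\vartheta_i)\le c_{j(i)i}\quad\text{for all }i.$$

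Put $k_0=\lfloor\varepsilon/\delta\rfloor$. Take $A_k=A$ for $k\le k_0$ and $A_k=\{\theta\}$ for $k>k_0$.

For $m\le K+k_0$, the display shows that the pair $(\boldsymbol\eta,\vartheta_i)$ itself serves against decision $i$. For $m>K+k_0$, the first $k_0$ coordinates lie outside $W_m$, and we replace them by $\vartheta_i$. The cost under $\vartheta_i$ becomes $[\psi(m\delta)-\psi(k_0\delta)]I(\theta,\vartheta_i)$. This is at most $c_{j(i)i}$ as long as $\psi(m\delta)\le\psi(t^\circ_\theta)+\psi(k_0\delta)$. Letting $K\to\infty$ gives $\psi(t_\theta(\omega'))\ge\psi(t^\circ_\theta)+\psi(\varepsilon)$.

(ii) Let $k_0$ be the largest integer with $k_0\delta I(\vartheta,\theta)\le\min_{k\ne i}c_{ik}$. Take $A_k=\{\theta,\vartheta\}$ for $k\le k_0$ and $A_k=\{\theta\}$ for $k>k_0$. The pair $(\boldsymbol\eta,\theta)$ serves against every decision other than $i$.

Against decision $i$, replace $\eta_k$ by $\vartheta$ for $k\le\min(k_0,m-K)$. The cost under $\vartheta$ is then at most $I(\theta,\vartheta)\max\{\omega',(m-k_0)\delta\}$. This does not exceed $c_{ji}$ as long as $m\delta\le c_{ji}/I(\theta,\vartheta)+k_0\delta$. Let $K\to\infty$. ∎

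## 4. Asymptotic optimality of a window-limited rule for composite hypotheses

### 4.1. The matrix imputation test

Fix $\delta$, $K$ and a block length $\ell$, and let $\hat{\boldsymbol\eta}^m=(\hat\eta_{B_1},\dots,\hat\eta_{B_m})$. The *matrix imputation test* $(\hat T,\hat d)$ stops at time $\hat T=\ell\hat\nu$, where

$$\hat\nu=\inf\{m:\text{ for some }i,\ V_{j,m}(\hat{\boldsymbol\eta}^m)>c_{ji}\text{ for all }j\ne i\},$$

and accepts the smallest such $i$. Equivalently, $\hat\nu$ is the first $m$ with $\hat{\boldsymbol\eta}^m\notin\mathcal S_m$.

The test is $K\ell$-limited, since $V_{j,m}$ depends only on the coordinates in $W_m$. It replaces the forgotten data by the values most favorable to $\mathsf H_j$ among those that would not have stopped it.

### 4.2. Error probabilities and sample size

**Lemma 4.1.** *Assume C1–C3, and let $\mathcal S_M=\varnothing$ for some $M$. Then $\hat T\le M\ell$. There is a choice $\ell\sim\delta L$ for which the test meets the error constraints for all large $L$ and*

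$$\limsup L^{-r}\mathsf E_\theta[\hat T^r]\le[\delta\nu_\theta(\delta,K)]^r\quad\text{for all }\theta\in\Theta,\ r\ge1.$$

*Proof.* The bound $\hat\nu\le M$ is immediate. On the event $\{\hat\nu=m,\hat d=i\}$, the observed path is itself admissible in (3.1). Hence $\mathcal I_M(\hat{\boldsymbol\eta}^M,\vartheta)>c_{ji}$ for all $j\ne i$ and $\vartheta\in\Theta_j$.

First take $\ell=\lceil\delta''L\rceil$ with $\delta''>\delta$. There are $b>1$ and $\gamma<1$ such that $b\mu_k\psi(L)\le\gamma\psi(B_k)$ for all $k\le M$ and all large $L$. By Markov's inequality, C1 and C3,

$$\mathsf P_\vartheta(\hat d=i)\le C^Me^{-bc_{ji}\psi(L)}\prod_{k\le M}\mathsf E_\vartheta e^{\gamma\psi(B_k)I(\hat\eta_{B_k},\vartheta)}\le e^{-(b-o(1))c_{ji}\psi(L)}$$

uniformly in $\vartheta\in\Theta_j$. The right side is eventually below $\alpha_{ji}$.

Now let $\ell$ be the least integer not below $\delta L$ for which the constraints hold. Since $\delta''>\delta$ was arbitrary, $\ell\sim\delta L$. The constant path $(\theta,\dots,\theta)$ of length $\nu_\theta$ lies outside the closed set $\mathcal S_{\nu_\theta}$. By consistency, $\mathsf P_\theta(\hat\nu\le\nu_\theta)\to1$. Together with $\hat\nu\le M$, this gives the moment bound. ∎

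### 4.3. First-order uniform asymptotic optimality

**Theorem 4.1.** *Assume C1–C3 and $\omega>\omega_*$.*

*(i) For every $\omega'\in(\omega_*,\omega)$ and $\varepsilon>0$, there is a matrix imputation test that belongs to $\mathbb C_w(\boldsymbol\alpha)$ for large $L$ and satisfies*

$$\limsup L^{-r}\mathsf E_\theta[\hat T^r]\le[t_\theta(\omega')+\varepsilon]^r\quad\text{simultaneously for all }\theta\in\Theta,\ r\ge1.$$

*(ii) For each $\theta$, the function $t_\theta$ is finite and nonincreasing on $(\omega_*,\infty)$. If it is continuous at $\omega$, which excludes at most countably many values, then*

$$L^{-r}\mathcal R_{\theta,r}\to t_\theta(\omega)^r\quad\text{for all }r\ge1.$$

*Proof.* We first show that

$$(K-1)\delta>\omega_*\quad\Longrightarrow\quad\mathcal S_M=\varnothing\text{ for some }M.\tag{4.1}$$

By the definition of $\omega_*$, there are valid tests with $T\le M_0L$ whose normalized window is less than $(K-1)\delta$. If $\mathcal S_m$ contained a path for some $m>M_0/\delta'$, these tests would contradict Lemma 3.2. This proves (4.1).

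Let $\omega'>\omega_*$ and $(K-1)\delta>\omega'$. For all large $K'$, (4.1) allows us to apply Lemma 4.1 to the pair $(\omega'/K',K')$. It yields valid tests with window $\sim\omega'L$. Applying (3.4) to these tests gives

$$(\nu_\theta(\delta,K)-1)\delta\le\frac{\omega'}{K'}\,\nu_\theta\Big(\frac{\omega'}{K'},K'\Big)<\infty.\tag{4.2}$$

Take $\delta=\omega''/K$ with $\omega''>\omega'$, and let $K\to\infty$. We find that $t_\theta(\omega'')$ is finite and, letting $K'\to\infty$, that $t_\theta(\omega'')\le t_\theta(\omega')$.

For (i), choose $\omega''\in(\omega',\omega)$ and then $K$ so large that $\delta=\omega''/K\le\varepsilon$ and $(K-1)\delta>\omega'$. The test of Lemma 4.1 has window $\sim\omega''L$, so it is $w$-limited for large $L$. By (4.2), $\delta\nu_\theta(\delta,K)\le t_\theta(\omega')+\varepsilon$ for every $\theta$. The limit in (ii) follows from (i) and Theorem 3.1. ∎

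## 5. Exact performance for two simple hypotheses

Let $\Theta=\{\theta_0,\theta_1\}$ and $\Theta_i=\{\theta_i\}$. Write $i$ for $\theta_i$ in subscripts, and put $j=1-i$ and $I_{ij}=I(\theta_i,\theta_j)$. Then $\psi(t^\circ_i)=c_{ji}/I_{ij}$. Hoeffding's trade-off function is

$$h_i(x)=\min\{I(\eta,\theta_j):\ \eta\in\Xi,\ I(\eta,\theta_i)\le x\}.$$

It is nonincreasing, $h_i(0)=I_{ij}$, and $h_i(x)=0$ exactly when $x\ge I_{ji}$.

**C4. Regular trade-off.** Each $h_i$ is convex and continuous on $[0,\infty)$, and $h_i'(I_{ji})=0$.

Define

$$U_i(s,\omega)=\inf_x\int_0^sh_i(x(u))\,d\psi(u).$$

The infimum is over measurable $x:[0,s]\to[0,I_{ji}]$ such that $\int_Jx\,d\psi\le c_{ij}$ for every interval $J\subset[0,s]$ of length at most $\omega$. Put

$$G_i(t,\omega)=U_i((t-\omega)^+,\omega)+I_{ij}\big[\psi(t)-\psi((t-\omega)^+)\big].$$

The first term is the evidence against $\mathsf H_j$ carried by survival alone. The second is the evidence in the current window.

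**Lemma 5.1.** *Assume C2 and C4. The function $U_i$ is jointly continuous. If $\kappa=1$ and $s=k\omega+\rho$, where $k\ge0$ is an integer and $0<\rho\le\omega$, then*

$$U_i(s,\omega)=\min\big\{(k+1)\rho\,h_i(x)+k(\omega-\rho)h_i(x'):\ \rho x+(\omega-\rho)x'\le c_{ij}\big\},\tag{5.1}$$

*the minimum being over $x,x'\in[0,I_{ji}]$. In this case $U_i$ is strictly increasing in $s$ where it is positive.*

*Proof.* Restricting a feasible function, or extending it by zero, gives $0\le U_i(s',\omega)-U_i(s,\omega)\le I_{ij}[\psi(s')-\psi(s)]$ for $s<s'$. Lengthening an interval by $\varepsilon$ raises $\int_Jx\,d\psi$ by at most $\varepsilon I_{ji}\psi'(s)$. Multiplying $x$ by a factor $1-O(\varepsilon)$ therefore restores feasibility. As $h_i$ is uniformly continuous, $U_i$ is jointly continuous.

Let $\kappa=1$. Cut $[0,s]$ into $2k+1$ consecutive intervals whose lengths alternate between $\rho$ and $\omega-\rho$. The function equal to $x$ on the former and $x'$ on the latter is feasible, which gives "$\le$" in (5.1). For $k=0$, the reverse inequality is Jensen's.

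For $k\ge1$, let $u_0,v_1,u_1,\dots,v_k,u_k$ be the integrals of a feasible function over these intervals. Then $u_{n-1}+v_n\le c_{ij}$ and $v_n+u_n\le c_{ij}$ for $n=1,\dots,k$. Weight these inequalities by $(k+1-n)/(k(k+1))$ and $n/(k(k+1))$, respectively, and add them. The result is

$$\frac1{k+1}\sum_nu_n+\frac1k\sum_nv_n\le c_{ij}.$$

Jensen's inequality on each of the two families of intervals now gives "$\ge$".

Suppose that $U_i(s,\omega)>0$. A minimizer in (5.1) must have $h_i(x)>0$. Otherwise $x=I_{ji}$ and $k(\omega-\rho)h_i(x')>0$. By C4, lowering $x$ slightly and raising $x'$ accordingly would then decrease the sum. So the optimal function ends with an interval on which the integrand is positive, and restricting it to $[0,s']$, $s'<s$, strictly lowers the integral. ∎

**Theorem 5.1.** *Assume C1–C4. Then $\omega_*=0$ if $\kappa>1$, and $\omega_*=\min(t^\circ_0,t^\circ_1)$ if $\kappa=1$. Let $\omega>\omega_*$, and if $\kappa=1$, let also $\omega\ne t^\circ_i$. Then $t_i(\omega)$ is the unique root of*

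$$G_i(t,\omega)=c_{ji},$$

*and $\mathcal R_{i,r}\sim[t_i(\omega)L]^r$ for all $r\ge1$.*

*Proof.* Put $\delta=\omega/K$. Let $U^K(m)$ be the minimum of $\sum_{k\le m}\mu_kh_i(x_k)$ over $x_k\in[0,I_{ji}]$ such that $\sum_{k\in W_n}\mu_kx_k\le c_{ij}$ for all $n\le m$. Set $U^K(m)=0$ for $m\le0$, and let

$$G^K(m)=U^K(m-K)+I_{ij}\sum_{k\in W_m}\mu_k.$$

Since $\kappa\ge1$, both terms are nondecreasing in $m$. We claim that

$$\nu_i(\delta,K)=\inf\{m:G^K(m)>c_{ji}\}.\tag{5.2}$$

If $\boldsymbol\zeta\in\mathcal S_m$, then $V_{i,n}(\boldsymbol\zeta^n)\le c_{ij}$ for all $n\le m$. So the numbers $x_k=\min\{I(\zeta_k,\theta_i),I_{ji}\}$ are feasible. As $I(\zeta_k,\theta_j)\ge h_i(x_k)$, we get $\mathcal I_m(\boldsymbol\zeta,\theta_j)\ge U^K(m)$. Consequently, every path satisfies

$$V_{j,m}(\boldsymbol\eta)\ge U^K(m-K)+\sum_{k\in W_m}\mu_kI(\eta_k,\theta_j).\tag{5.3}$$

Applied to the constant path $\theta_i$, this proves "$\le$" in (5.2).

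Conversely, let $G^K(M)\le c_{ji}$. Take a minimizer $(x_k)$ for $U^K(M-K)$, and points $\xi_k\in\Xi$ with $I(\xi_k,\theta_i)\le x_k$ and $I(\xi_k,\theta_j)=h_i(x_k)\le I_{ij}$. Put $A_k=\{\xi_k,\theta_i\}$ for $k\le M-K$ and $A_k=\{\theta_i\}$ for larger $k$. Let $m\le M$ and $\boldsymbol\eta\in\mathcal A_m$.

- Replacing the coordinates before $W_m$ by $\theta_i$ gives a path whose cost under $\theta_i$ is at most $c_{ij}$.
- Replacing them by the $\xi_k$ gives a path whose cost under $\theta_j$ is at most $U^K(M-K)+I_{ij}\sum_{k\in W_m}\mu_k\le c_{ji}$.

By Lemma 3.1(ii), $\mathcal A_M\subset\mathcal S_M$. This completes the proof of (5.2).

Next we find $\omega_*$. For $\kappa>1$, Remark 2.1 applies, since $I_*>0$ by C2. Let $\kappa=1$. If $\omega>t_j^\circ$, Jensen's inequality gives $U^K(nK)\ge n\omega h_i(c_{ij}/\omega)\to\infty$ as $n\to\infty$. By (5.3), $\mathcal S_m$ is eventually empty, so Lemma 4.1 gives $\omega_*\le\omega$. This holds for both values of $j$. If instead $\omega<\min(t_0^\circ,t_1^\circ)$, then $x_k\equiv I_{ji}$ is feasible and $G^K\le\omega I_{ij}<c_{ji}$. Thus $\nu_i=\infty$ for every $K$, and (4.1) gives $\omega_*\ge\omega$.

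It remains to let $K\to\infty$. Averaging a feasible function over blocks shows that $U^K(m)\le U_i(m\delta,\omega)$. An interval of length $\omega-\delta$ is covered by $K$ consecutive blocks, so $U_i(m\delta,\omega-\delta)\le U^K(m)$. By Lemma 5.1, $G^K(m)\to G_i(t,\omega)$ when $m\delta\to t$.

The function $G_i(\cdot,\omega)$ is continuous and nondecreasing, and it crosses the level $c_{ji}$ at a single point:

- If $\kappa>1$, its second term increases strictly to infinity.
- If $\kappa=1$ and $\omega>t^\circ_i$, the crossing is at $t_i^\circ$.
- If $\kappa=1$ and $t_j^\circ<\omega<t_i^\circ$, then $U_i(\cdot,\omega)$ is unbounded and strictly increasing where positive.

By (5.2), this point is $t_i(\omega)$. By joint continuity of $G_i$, it depends continuously on $\omega$. Theorem 4.1(ii) now applies. ∎

**Corollary 5.1.** *Assume C1–C4, $\kappa=1$ and $t_0^\circ<t_1^\circ$. Then $t_0(\omega)=t_0^\circ$ for $\omega>t^\circ_0$, and $t_1(\omega)=t_1^\circ$ for $\omega>t_1^\circ$. For $t_0^\circ<\omega<t_1^\circ$, we have $t_1(\omega)=\omega+s$, where $U_1(s,\omega)=I_{10}(t_1^\circ-\omega)$. In particular,*

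$$\lim_{\omega\uparrow t_1^\circ}t_1(\omega)=t_0^\circ+t_1^\circ.$$

*Proof.* Only the limit needs an argument. For $s\le\omega$, (5.1) gives $U_1(s,\omega)=s\,h_1(c_{10}/s)$. This does not depend on $\omega$ and vanishes exactly when $s\le t_0^\circ$. ∎

## 6. Windows below the critical length

In this section the observations are i.i.d. and $\kappa=1$. The hypotheses are simple, with equivalent densities $f_i$ and Kullback–Leibler numbers $0<I_{ij}<\infty$. Let $\lambda_{ij}(n)=\sum_{t\le n}\log[f_i(X_t)/f_j(X_t)]$. For two hypotheses, with $j=1-i$, put

$$\Gamma_i(\gamma)=\log\mathsf E_ie^{\gamma\lambda_{ij}(1)},\qquad J_i(z)=\sup_{\gamma\ge0}[\gamma z-\Gamma_i(\gamma)],\qquad R(\omega)=\omega\min_{i=0,1}J_i(c_{ji}/\omega).$$

Let $\omega<\min(t_0^\circ,t_1^\circ)$, so that $c_{ji}/\omega>I_{ij}$ for both $i$. Then $R(\omega)>0$ provided each $\Gamma_i$ is finite at some $\gamma>0$.

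**Theorem 6.1.** *Let $\omega<\min(t^\circ_0,t^\circ_1)$. For $i=0,1$ and all $r\ge1$,*

$$\liminf L^{-1}\log\mathcal R_{i,r}\ge rR(\omega).$$

*If $c_{ji}/\omega\ne\operatorname{ess\,sup}\lambda_{ij}(1)$ for both $i$, the limit exists and equals $rR(\omega)\in[0,\infty]$.*

The induction of Lemma 3.2 loses a constant factor at each block, so it cannot cover exponentially many blocks. Step 2 below removes this loss by using the fact that an indicator takes only the values $0$ and $1$.

*Proof.* The lower bound is trivial if $R(\omega)=0$, so let $0<R'<R(\omega)$. Choose $\gamma_0,\gamma_1\ge0$, then $K$ and $\varepsilon>0$, such that

$$\gamma_i(c_{ji}-\varepsilon)-\frac{K}{K-1}\,\omega\,\Gamma_i(\gamma_i)>R',\qquad i=0,1.$$

Put $\ell=\lceil w/(K-1)\rceil$ and $M=\lceil e^{R'L}\rceil$. A *hybrid* is a product measure under which each block $B_k$ is an i.i.d. sample from either $f_0$ or $f_1$. For a nonnegative function $g$ of finitely many blocks, let $\|g\|$ be its largest integral over hybrids.

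Fix a test in $\mathbb C_w(\boldsymbol\alpha)$. Let $\Pi_{j,k}$ denote integration of the blocks with indices at most $k-K$ under $\mathsf P_j$. With $j=1-i$, define

$$\chi_{k,i}=\mathbf 1_{E_{k,i}},\qquad g_{k,i}=\Pi_{j,k}\mathbf 1\{T\in B_k,\ d=i\},$$

and put $\chi_k=\chi_{k,0}+\chi_{k,1}$ and $g_k=g_{k,0}+g_{k,1}$. All these functions depend only on the blocks in $W_k$.

*Step 1.* We have $0\le g_{k,i}\le1$ and $\sum_k\mathsf E_jg_{k,i}\le\alpha_{ji}$. On $W_k$, the LLR of a hybrid with respect to $\mathsf P_j$ is a sum of at most $K\ell$ increments of $\lambda_{ij}$, each drawn from $f_i$. Since $\Gamma_i\ge0$, a change of measure and Chernoff's bound give

$$\|g_{k,i}\|\le e^{(c_{ji}-\varepsilon)L}\,\mathsf E_jg_{k,i}+\exp\{-\gamma_i(c_{ji}-\varepsilon)L+K\ell\,\Gamma_i(\gamma_i)\}.$$

Therefore $\Delta=\sum_{k\le M}\|g_k\|\to0$, uniformly over the class.

*Step 2.* Put $\Sigma_m=\sum_{k\le m}\|\chi_k\|$. We claim that

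$$\Sigma_{m-1}\le\tfrac12\,5^{-K}\quad\Longrightarrow\quad\|\chi_m\|\le4\cdot10^K\sum_{k\in W_m}\|g_k\|.\tag{6.1}$$

Let $k\in W_m$. Then $\mathsf P_j(T>(k-K)\ell)\ge1-\Sigma_{m-1}\ge1/2$. Setting $\chi_u=0$ for $u\le0$, we also have

$$\mathbf 1\{T>(k-1)\ell\}\ge\mathbf 1\{T>(k-K)\ell\}-\sum_{k-K<u<k}\chi_u.$$

By (3.3), it follows that $g_{k,i}\ge\frac12\chi_{k,i}-\sum_{k-K<u<k}\Pi_{j,k}\chi_u$. Adding over $i$ gives

$$\chi_k\le2g_k+2\sum_{j=0,1}\ \sum_{k-K<u<k}\Pi_{j,k}\chi_u.\tag{6.2}$$

Now freeze the data in $W_m$. For a function $g$ of the first $m$ blocks, let $g^*$ be its largest integral over hybrids on the blocks before $W_m$. The map $g\mapsto g^*$ is monotone and sublinear. Also $(\Pi_{j,k}g)^*\le g^*$, because $\Pi_{j,k}$ integrates only blocks before $W_m$.

Put $Z_k=\sum_{u\le k}\chi_u^*$. By (6.2), $Z_k\le5Z_{k-1}+2g_k^*$ for $k\in W_m$. Moreover, $Z_{(m-K)^+}=\Sigma_{(m-K)^+}$. Hence

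$$\chi_m=\chi^*_m\le Z_m\le\frac12+2\cdot5^K\sum_{k\in W_m}g_k^*.$$

As $\chi_m\in\{0,1\}$, this forces $\chi_m\le4\cdot5^K\sum_{k\in W_m}g_k^*$. Each $g_k^*$ is a maximum of at most $2^K$ integrals, so $\|g_k^*\|\le2^K\|g_k\|$. This proves (6.1).

*Step 3.* For large $L$ we have $4K10^K\Delta\le\frac125^{-K}$. Induction with (6.1) then gives $\Sigma_m\le4K10^K\Delta$ for all $m\le M$. Thus $\mathsf P_i(T\le M\ell)\le\Sigma_M\to0$ uniformly over the class. Letting $R'\uparrow R(\omega)$ proves the lower bound.

*Upper bound.* We may assume $R(\omega)<\infty$. Let $i$ attain the minimum in $R(\omega)$. Then $I_{ij}<c_{ji}/\omega<\operatorname{ess\,sup}\lambda_{ij}(1)$. Put

$$a=|\log\alpha_{ji}|+\log(1+|\log\alpha_{ij}|),\qquad p=\mathsf P_i(\lambda_{ij}(w)\ge a),\qquad M'=\lceil|\log\alpha_{ij}|/p\rceil.$$

Inspect $M'$ disjoint windows in turn. Accept $\mathsf H_i$ at the first window whose LLR is at least $a$, and accept $\mathsf H_j$ if there is none. The error probabilities are at most $(1-p)^{M'}\le\alpha_{ij}$ and $M'pe^{-a}\le\alpha_{ji}$.

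Cramér's theorem [2, Section 2.2.1] states that $n^{-1}\log\mathsf P_i(\lambda_{ij}(n)\ge nz)\to-J_i(z)$ for $z>I_{ij}$. The convex function $J_i$ is finite, and hence continuous, near $c_{ji}/\omega$. Therefore $T\le M'w=\exp\{(R(\omega)+o(1))L\}$. ∎

**Corollary 6.1.** *Consider $N+1$ simple hypotheses on i.i.d. data with $I_{ij}=I_{ji}$ and $c_{ji}=c_j$. Suppose that each $\lambda_{ij}(1)$ has a finite exponential moment of some positive order under $\mathsf P_i$. Then*

$$\omega_*=\max_{i\ne j}\frac{\min(c_i,c_j)}{I_{ij}},$$

*and for $\omega<\omega_*$ the quantity $\max_i\mathcal R_{i,1}$ grows at least exponentially in $L$.*

By comparison, Theorem 3.2 shows that full efficiency requires $\omega\ge\max_{i\ne j}\max(c_i,c_j)/I_{ij}$.

*Proof.* Suppose that $\omega I_{ij}<\min(c_i,c_j)$ for some pair. Merging all decisions other than $i$ gives a test of $\mathsf P_i$ against $\mathsf P_j$ with error probabilities at most $\alpha_{ji}$ and $\sum_{k\ne i}\alpha_{ik}$. Theorem 6.1 applies to it.

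Suppose now that $\omega$ exceeds the stated maximum, and label the hypotheses so that $c_0\ge\dots\ge c_N$. Then $\omega I_{ij}>c_j$ for $i<j$. In the spirit of [8], run stages $i=0,\dots,N-1$, each consisting of $M$ disjoint windows. In stage $i$, accept $\mathsf H_i$ if some window has $\lambda_{ij}\ge|\log\alpha_{ji}|+\log M$ for all $j>i$. Accept $\mathsf H_N$ if all stages pass.

For $j>i$, Markov's inequality gives $\mathsf P_j(d=i)\le\alpha_{ji}$. For $j<i$, decision $i$ requires all windows of stage $j$ to fail. Since $\mathsf E_je^{-\lambda_{jk}(1)}=1$, Chernoff's bound shows that for large $L$ each fails with $\mathsf P_j$-probability at most $e^{-bL}$, where $b>0$ does not depend on $M$. Any fixed $M>c_0/b$ gives a valid test with $T\le NMw$. ∎

## 7. Examples

### 7.1. Example 1: Testing for the amplitude of a signal in Gaussian noise

Let $X_n=\theta S_n+\xi_n$ with i.i.d. $\mathcal N(0,\sigma^2)$ noise, and suppose that $\sigma^{-2}\sum_{t\le n}S_t^2\sim q^2n^\kappa$ with $q>0$. This includes Example 1 of [10] with such an energy, provided the window is applied to the whitened observations.

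Take $\Xi=\mathbb R$, $I(\eta,\vartheta)=q^2(\eta-\vartheta)^2/2$, and the least squares estimator on each block. Conditions C1 and C2 are immediate, and the expectation in C3 tends to $(1-\gamma)^{-1/2}$. For two simple hypotheses with $I=I_{01}=I_{10}$, we have $h_i(x)=[(\sqrt I-\sqrt x)^+]^2$, so C4 holds.

Let $S_n\equiv1$ and $n_i=t_i^\circ L$. If $n_0<w<n_1$ and $\sqrt{n_0}+\sqrt{n_1-w}\le\sqrt w$ in the limit, Corollary 5.1 gives

$$\mathcal R_{1,1}\sim w+\big(\sqrt{n_0}+\sqrt{n_1-w}\big)^2.$$

For instance, if $\alpha_{01}=\alpha_{10}^5$, a window 20% shorter than $n_1$ raises the minimal expected sample size by 60%. For $w<n_0\le n_1$, Theorem 6.1 gives

$$\log\mathcal R_{i,1}\sim\frac{I(n_0-w)^2}{4w},\qquad i=0,1.$$

### 7.2. Example 2: The center of an indifference zone

In Example 1, let $S_n\equiv1$, $\sigma^2=1/2$, $\Theta=\mathbb R$, $\Theta_0=(-\infty,-1]$, $\Theta_1=[1,\infty)$ and $c_{01}=c_{10}=1$. Then $I(\eta,\vartheta)=(\eta-\vartheta)^2$, and $n_\theta$ is largest at $\theta=0$, where $n_\theta\sim L$. We show that at this point

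$$\mathcal R_{\theta,r}\sim\Big[\frac{16-7\omega}{9}\,L\Big]^r\qquad\text{for }\ \frac{16}{25}<\omega<1.\tag{7.1}$$

Put $\delta=\omega/K$. Each full window of a surviving path has cost at most $1$ under some $\vartheta\ge1$, so its mean is at least $1-\omega^{-1/2}>-1/4$. It therefore costs at least $9\omega/16$ under every $\vartheta\le-1$. Hence $\mathcal S_m$ is eventually empty, and $\omega_*\le16/25$ by Lemma 4.1.

Let $1\le k\le K$ and $s=k\delta$. Suppose that the zero path lies in $\mathcal S_{K+k}$. It has a witness $(\boldsymbol\zeta,\vartheta)$ with $\vartheta\le-1$, and $\zeta_u=0$ for $u>k$. Since $\boldsymbol\zeta^K\in\mathcal S_K$, there is also $\vartheta'\ge1$ with $\mathcal I_K(\boldsymbol\zeta^K,\vartheta')\le1$. Thus

$$\delta\sum_{u\le k}(\zeta_u-\vartheta)^2\le1-\omega,\qquad\delta\sum_{u\le k}(\zeta_u-\vartheta')^2\le1-\omega+s.$$

The triangle inequality gives $2\sqrt s\le\sqrt{1-\omega}+\sqrt{1-\omega+s}$, and so $s\le16(1-\omega)/9$.

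Conversely, let $s\le16(1-\omega)/9$. Take $A_u=\{0,\pm1/4\}$ for $u\le k$ and $A_u=\{0\}$ afterwards. For $\vartheta=\pm1$, replace the forgotten coordinates by $\vartheta/4$. At time $K+k'$, $0\le k'\le k$, the cost under $\vartheta$ is at most

$$\tfrac9{16}k'\delta+\tfrac{25}{16}(s-k'\delta)+(\omega+k'\delta-s)=\omega+\tfrac9{16}s\le1.$$

The same bound holds at earlier times, so Lemma 3.1(ii) puts the zero path in $\mathcal S_{K+k}$. As $16(1-\omega)/9<\omega$, we obtain $t_\theta(\omega)=\omega+16(1-\omega)/9$. Theorem 4.1 now gives (7.1).

### 7.3. Example 3: Composite hypotheses on a finite alphabet

Let the data be i.i.d. on $l$ letters. Let $\Xi$ be the probability simplex, $\Theta$ its relative interior, and $I$ the Kullback–Leibler divergence. Take for $\mathsf Q_{\eta,B}$ the i.i.d. law with marginal $\eta$, and for $\hat\eta_B$ the empirical distribution. Conditions C1 and C2 are immediate. Each empirical distribution $\eta$ has probability at most $e^{-|B|I(\eta,\vartheta)}$, so the expectation in C3 is at most $(|B|+1)^l$. Theorems 3.1, 3.2 and 4.1 thus apply to any disjoint compact hypotheses in $\Theta$.

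### 7.4. Example 4: Two simple hypotheses with dependent observations

Let $\mathsf P_0$ and $\mathsf P_1$ be locally equivalent and satisfy C1, and let $\lambda_{ij}(n)$ denote their LLRs. Suppose that $\lambda_{ij}(n)/\psi(n)\to I_{ij}$ in $\mathsf P_i$-probability and that

$$\psi(n)^{-1}\log\mathsf E_0e^{s\lambda_{10}(n)}\to\varphi(s),\qquad0\le s\le1.$$

Assume that $\varphi$ is strictly convex and continuously differentiable on $[0,1]$, with $\varphi'(0)=-I_{01}$ and $\varphi'(1)=I_{10}$. This covers all i.i.d. pairs with $0<I_{ij}<\infty$. It also covers finite Markov chains with distinct positive transition matrices, for which $\varphi$ is the logarithm of a Perron eigenvalue. We check C2–C4.

Let $\lambda_B$ be the LLR of $\mathsf P_{1,B}$ against $\mathsf P_{0,B}$. By C1, both limits hold for $\lambda_B$ with normalization $\psi(B)$. Take $\Xi=[0,1]$, $\theta_j=j$ and

$$d\mathsf Q_{s,B}\propto e^{s\lambda_B}\,d\mathsf P_{0,B},\qquad I(s,j)=(s-j)\varphi'(s)-\varphi(s).$$

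Under $\mathsf Q_{s,B}$, we have $\lambda_B/\psi(B)\to\varphi'(s)$ in probability. This follows from Chernoff's bound for $0<s<1$ and is assumed at the endpoints. Hence C2 holds.

Let $\hat\eta_B$ maximize $s\lambda_B-\psi(B)\varphi(s)$ over $[0,1]$. It is consistent, and Chernoff's bound gives

$$\mathsf P_0(\hat\eta_B\ge s)\le e^{-\psi(B)(I(s,0)+o(1))},\qquad\mathsf P_1(\hat\eta_B\le s)\le e^{-\psi(B)(I(s,1)+o(1))}.$$

Summing over a fine finite partition of $[0,1]$ yields C3.

Finally, on $[0,I_{01}]$ the graph of $h_1$ is the continuous monotone curve $(I(s,1),I(s,0))$. By convexity of $\varphi$,

$$(1-s)I(\eta,0)+sI(\eta,1)\ge-\varphi(s),$$

with equality at $\eta=s$. So the curve has a supporting line of slope $-s/(1-s)$ at the point with parameter $s<1$. Thus $h_1$ is convex and $h_1'(I_{01})=0$. The same argument applies to $h_0$, so C4 holds.

## 8. Concluding remarks

1. The dependence of $d_n$ on $n$ is essential. For i.i.d. data, suppose that the same map is used at all times $n\ge w$, as in a moving-window SPRT with constant thresholds. Then $\mathsf P_1(T\le n)\le n\,\mathsf P_1(T\le w)$. If $\omega<t_1^\circ$ and $\Gamma_1$ is finite at some $\gamma>0$, a change of measure shows that $\mathsf P_1(T\le w)$ is exponentially small. So for $n_0<w<n_1$, such tests need exponentially many observations under $\mathsf H_1$, whereas the optimum is of order $n_1$.

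2. Theorem 3.2 does not extend to every $\psi$ allowed in [10]. Take two simple hypotheses in Example 1 with $S_n=e^n$, and let $\alpha_{01}=\alpha_{10}=\alpha$. A single observation at a suitable time $\frac12\log|\log\alpha|+O(1)$ meets the error constraints and attains (1.1), so $w=1$ suffices.

3. Some questions are left open. At a discontinuity of $t_\theta$ in $(\omega_*,\infty)$, our results only place the limit points of $L^{-1}\mathcal R_{\theta,r}^{1/r}$ between the one-sided limits. Condition C1 excludes unwhitened Gaussian autoregressions. The matrix imputation test shows that the lower bound is sharp, but we make no claim that it is cheap to compute.

## References

[1] T. M. Cover, Hypothesis testing with finite statistics, *Annals of Mathematical Statistics* **40** (1969), 828–835.

[2] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

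[3] M. E. Hellman and T. M. Cover, Learning with finite memory, *Annals of Mathematical Statistics* **41** (1970), 765–782.

[4] W. Hoeffding, Asymptotically optimal tests for multinomial distributions, *Annals of Mathematical Statistics* **36** (1965), 369–401.

[5] T. L. Lai, Asymptotic optimality of invariant sequential probability ratio tests, *Annals of Statistics* **9** (1981), 318–333.

[6] T. L. Lai, Information bounds and quick detection of parameter changes in stochastic systems, *IEEE Transactions on Information Theory* **44** (1998), 2917–2929.

[7] Y. Liang, A. G. Tartakovsky and V. V. Veeravalli, Quickest change detection with non-stationary post-change observations, *IEEE Transactions on Information Theory* **69** (2023), 3400–3414.

[8] M. L. Malloy and R. Nowak, Sequential testing for sparse recovery, *IEEE Transactions on Information Theory* **60** (2014); arXiv:1212.1801.

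[9] H. Robbins, A sequential decision problem with a finite memory, *Proceedings of the National Academy of Sciences* **42** (1956), 920–923.

[10] A. G. Tartakovsky, Nearly optimum properties of certain multi-decision sequential rules for general non-i.i.d. stochastic models, arXiv:2405.00928 (2024).

[11] A. Wald and J. Wolfowitz, Optimum character of the sequential probability ratio test, *Annals of Mathematical Statistics* **19** (1948), 326–339.

[12] A. S. Willsky and H. L. Jones, A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems, *IEEE Transactions on Automatic Control* **21** (1976), 108–112.

[13] L. Xie, G. V. Moustakides and Y. Xie, Window-limited CUSUM for sequential change detection, *IEEE Transactions on Information Theory* **69** (2023); arXiv:2206.06777.

[14] Y. Xing and G. Fellouris, Signal recovery with multistage tests and without sparsity constraints, *IEEE Transactions on Information Theory* **69** (2023); arXiv:2211.02764.
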